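# Efficient longitudinal mediation analysis with general mediators: an estimator and sharp conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional direct and indirect effects remain identified when treatment affects the confounders of the mediator-outcome relation, which makes them well suited to longitudinal studies. When the whole mediator trajectory is drawn from its marginal counterfactual law, the available efficient estimators require a fixed, finite number of mediator categories, and their cost is exponential in the number $\tau$ of time points. We remove both restrictions, for bounded outcomes and mediator densities that are bounded above and below relative to known reference measures. Our estimator is a U-statistic that needs $O(n^2\tau^2)$ function evaluations. It is asymptotically Gaussian and efficient under the usual product-of-errors conditions and one approximation condition, which is void in the categorical case. Matching minimax lower bounds show that the added condition is sharp. If the mediators before the last one have $J$ equally weighted trajectories, efficient estimation is possible exactly when $J=o(n)$. If they are continuous with total dimension $d$, it is possible exactly when two Hölder exponents sum to more than $d/2$. Neither the covariates nor the last mediator enter these thresholds.

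## 1 Introduction

Mediation analysis asks how much of the effect of a treatment passes through an intermediate variable. In longitudinal studies, earlier treatment usually affects the confounders of later mediators, and natural effects are then not identified. Interventional effects avoid this problem by replacing the mediator with a random draw from a counterfactual distribution (VanderWeele et al., 2014; VanderWeele and Tchetgen Tchetgen, 2017).

Díaz, Williams and Rudolph (2022), henceforth DWR, developed non-parametric inference for these effects with time-varying treatments, mediators and confounders. Their Theorem 3 gives asymptotic normality and efficiency when three products of nuisance errors are $o_P(n^{-1/2})$ at each time point. Their estimator sums over all mediator trajectories, so the mediators must have few categories. They leave continuous and high-dimensional mediators as an open problem, and suggest that the obstacle may be fundamental.

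Later work has addressed neighboring problems. Gilbert et al. (2025) extend the method to modified treatment policies, but keep the mediator finite. Liu et al. (2024) allow continuous and high-dimensional mediators at a single time point. Zheng and van der Laan (2017) and Gui et al. (2026) draw each mediator conditionally on the time-varying covariates, which defines a different effect. Ou et al. (2026) allow general intermediate variables for path-specific effects, whose identification excludes a recanting witness. To our knowledge, neither efficient estimation nor minimax rates have been established for the parameter of DWR with general time-varying mediators.

In this paper we give an estimator that (i) allows discrete, continuous or multivariate mediators, (ii) has polynomial cost, (iii) needs no stronger rate conditions than those of DWR in their setting, and (iv) meets matching lower bounds. The lower bounds show which part of the obstacle is real. With a continuous mediator before the last time point and no further assumption, uniformly consistent estimation is impossible even when the treatment and mediator mechanisms are known. We determine exactly how much more must be assumed.

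Our tools have a long history. Correcting a one-step estimator with a projection U-statistic follows Robins et al. (2008), who build on Bickel and Ritov (1988) and Laurent (1996). Our lower bounds use random-sign mixtures, as in Birgé and Massart (1995) and Robins et al. (2009), and the Hölder exponent we find is the one familiar from that work. Models defined by the accuracy of pilot estimators are due to Balakrishnan et al. (2023). Zeng et al. (2024) obtain a $\sqrt J/n$ term for second-order estimators of point-treatment parameters with a $J$-valued covariate. Tailoring perturbations to the masses of a discrete law is an idea from instance-optimal testing (Valiant and Valiant, 2017). What is new here is a correction for the longitudinal functional that projects on the earlier mediators only and creates no additional products of nuisance errors, together with the proof that it is optimal.

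Section 2 defines the parameter and §3 develops its efficiency theory. Section 4 presents the estimator, §5 shows that its conditions are sharp, and §6 gives examples. All proofs are in the supplementary material.

## 2 Notation and definition of interventional (in)direct effects

We observe $n\ge2$ independent copies of
$$X=(L_1,A_1,Z_1,M_1,\dots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)\sim P.$$
Here $A_t$ is a discrete treatment, $L_t$ and $Z_t$ are covariates, $M_t$ is a mediator, and $Y$ is the outcome. Covariates and mediators take values in standard Borel spaces. The histories $H_{A,t}$ and $H_{M,t}$ consist of all variables preceding $A_t$ and $M_t$. We write $\bar m_t=(m_1,\dots,m_t)$, $\underline m_t=(m_t,\dots,m_\tau)$ and $\bar m=\bar m_\tau$, and use $\mathbb P_n$ for the sample mean.

Fix two regimes $\bar a'$ and $\bar a^\star$. Let $\pi'_t=P(A_t=a'_t\mid H_{A,t})$ and $G'_t=1\{A_t=a'_t\}/\pi'_t$, and define $\pi^\star_t$ and $G^\star_t$ likewise. Let $g_t=g_t(m_t\mid H_{M,t})$ be the conditional density of $M_t$ with respect to a known probability measure $\mu_t$. We call $(\pi'_t,\pi^\star_t,g_t)_{t\le\tau}$ the *mechanism*. Put
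$$W=\bar M_{\tau-1},\qquad \nu=\mu_1\otimes\dots\otimes\mu_{\tau-1},\qquad \mu=\nu\otimes\mu_\tau,$$
and identify $\bar m$ with $(w,m_\tau)$.

For a function $q(X,\bar m)$, let $\|q\|_p$ be its $L_p(P\otimes\mu)$ norm, with $\|q\|=\|q\|_2$. Let $\|q\|_P$ be its $L_2(P)$ norm with $\bar m$ held fixed. The inner product of $L_2(\mu)$ is $\langle\cdot,\cdot\rangle$.

**A1 (Boundedness and positivity).** $|Y|\le1$ and, for all $t$, $\pi'_t\ge1/c$, $\pi^\star_t\ge1/c$ and $1/c\le g_t\le c$.

Throughout, $C$ denotes a constant depending only on $\tau$ and $c$. In particular, it does not depend on $\mu$ or on the mediator spaces.

Starting from $Q_{Z,\tau+1}=Y$ and $Q_{M,\tau+1}=1$, define for $t=\tau,\dots,1$
$$Q_{L,t}(H_{M,t},\underline m_t)=E[Q_{Z,t+1}\mid M_t=m_t,H_{M,t}],\tag{1}$$
$$Q_{Z,t}(H_{A,t},\underline m_t)=E[Q_{L,t}\mid A_t=a'_t,H_{A,t}],\tag{2}$$
$$Q_{M,t}(H_{A,t},\underline m_t)=E\big[g_t\,E\{Q_{M,t+1}\mid M_t=m_t,H_{M,t}\}\mid A_t=a^\star_t,H_{A,t}\big].\tag{3}$$
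Let $\varphi(\bar m)=E[Q_{Z,1}]$ and $\lambda(\bar m)=E[Q_{M,1}]$. These are the g-formulas for the mean of the counterfactual outcome $Y(\bar a',\bar m)$ and for the density of the counterfactual trajectory $\bar M(\bar a^\star)$. Our target is
$$\theta=\theta(\bar a',\bar a^\star)=\langle\varphi,\lambda\rangle.\tag{4}$$
This is the identifying functional in Theorem 1 of DWR, with the sum replaced by an integral. The indirect effect is $\theta(\bar a',\bar a')-\theta(\bar a',\bar a^\star)$, and the direct effect is $\theta(\bar a',\bar a^\star)-\theta(\bar a^\star,\bar a^\star)$. Our results concern (4) and use no causal assumptions.

## 3 Efficiency theory

For a continuous mediator, $\varphi$ and $\lambda$ have no influence functions at a single point $\bar m$. We therefore work with their integrals against bounded functions $f(\bar m)$. Define
$$I_tq=\int q(X,\bar M_t,\underline m_{t+1})\,d\mu(\bar m),\qquad t=0,\dots,\tau,$$
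which sets the first $t$ mediator arguments to their observed values and averages over the others. Let
$$\Omega_t=\prod_{s\le t}\frac{G'_s}{g_s(M_s\mid H_{M,s})},\qquad K_t=\prod_{s\le t}G^\star_s,\qquad \Omega_0=K_0=1,$$
and define
$$D_Z[f]=I_0(Q_{Z,1}f)+\sum_{t=1}^\tau\Big[\Omega_{t-1}G'_t\,I_{t-1}\{(Q_{L,t}-Q_{Z,t})f\}+\Omega_t\,I_t\{(Q_{Z,t+1}-Q_{L,t})f\}\Big],\tag{5}$$
$$D_M[f]=I_0(Q_{M,1}f)+\sum_{t=1}^\tau K_t\big\{I_t(Q_{M,t+1}f)-I_{t-1}(Q_{M,t}f)\big\}.\tag{6}$$
These depend on the nuisance parameter $\eta=(G'_t,G^\star_t,g_t,Q_{L,t},Q_{Z,t},Q_{M,t})_{t\le\tau}$. Hats denote evaluation at an estimate $\hat\eta$. We also allow pilot estimates $\hat\varphi$ and $\hat\lambda$, which may be zero.

**A2 (Bounded estimates).** Each estimate has the same arguments as its target. The estimated mechanism obeys the bounds in A1, and the estimates $\hat Q$, $\hat\varphi$ and $\hat\lambda$ are bounded by $c^\tau$ in absolute value.

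Until we introduce cross-fitting, all estimates are treated as non-random. Let $\delta$ be the sum of the errors of the components of $\hat\eta$ in the norm $\|\cdot\|$, and let
$$\begin{aligned}r={}&\sum_{t=1}^\tau\Big\{\|(\hat G'_t-G'_t)(\hat Q_{Z,t}-Q_{Z,t})\|_1+\|(\hat g_t-g_t)(\hat Q_{L,t}-Q_{L,t})\|_1\\&\qquad+\|(\hat G^\star_t-G^\star_t)(\hat Q_{M,t}-Q_{M,t})\|_1\Big\}+\int\|\hat g_\tau-g_\tau\|_P\,\|\hat Q_{L,\tau}-Q_{L,\tau}\|_P\,d\mu_\tau.\end{aligned}\tag{7}$$
Each product pairs two errors from the same time point, and $r\le C\delta^2$. The following lemma adapts the usual expansion of the g-formula (Bang and Robins, 2005; Luedtke et al., 2017; Rotnitzky et al., 2017; Lemma 1 of DWR).

**Lemma 1 (First-order approximation).** Under A1 and A2, for every bounded $f$,
$$|E\hat D_Z[f]-\langle\varphi,f\rangle|+|E\hat D_M[f]-\langle\lambda,f\rangle|\le Cr\|f\|_\infty.$$

**Theorem 1 (Efficient influence function).** Under A1, the efficient influence function of $\theta$ in the non-parametric model is
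$$S=D_Z[\lambda]+D_M[\varphi]-2\theta.$$

The efficiency bound is thus $\sigma^2=E[S^2]$. By Lemma 1, the one-step estimator $\mathbb P_n(\hat D_Z[\hat\lambda]+\hat D_M[\hat\varphi])-\langle\hat\varphi,\hat\lambda\rangle$ has bias $-\langle\varphi-\hat\varphi,\lambda-\hat\lambda\rangle+O(r)$. The inner product does not vanish when the mechanism is known. We next estimate it from pairs of observations.

## 4 Efficient estimation using pairs of observations

We first separate from (5) and (6) the parts that evaluate $f$ at the observed last mediator:
$$N_Z[f]=\hat\Omega_\tau\{Y-\hat Q_{L,\tau}(H_{M,\tau},M_\tau)\}f(\bar M),\qquad N_M[f]=\hat K_\tau\{f(\bar M)-I_{\tau-1}(\hat g_\tau f)\}.$$
With $\hat Q_{L,0}=\hat\varphi$, define for $t=0,\dots,\tau-1$ the bounded functions of $(X,\bar m)$
$$\begin{aligned}B_{Z,t}&=\hat\Omega_t\{\hat Q_{Z,t+1}-\hat Q_{L,t}+\hat G'_{t+1}(\hat Q_{L,t+1}-\hat Q_{Z,t+1})\},\\ B_{M,t}&=(\hat K_t-\hat K_{t+1})\hat Q_{M,t+1}+1\{t=\tau-1\}\hat K_\tau\hat g_\tau-1\{t=0\}\hat\lambda.\end{aligned}$$
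Collecting terms gives
$$\hat D_Z[f]=\langle\hat\varphi,f\rangle+\sum_{t<\tau}I_t(B_{Z,t}f)+N_Z[f],\qquad \hat D_M[f]=\langle\hat\lambda,f\rangle+\sum_{t<\tau}I_t(B_{M,t}f)+N_M[f].\tag{8}$$

Choose bounded orthonormal functions $b_1,\dots,b_k$ in $L_2(\nu)$, where $k=0$ is allowed. Let $\Pi(w,w')=\sum_l b_l(w)b_l(w')$. This kernel defines an orthogonal projection on $L_2(\mu)$ that acts on $w$ only:
$$(\Pi f)(w,m_\tau)=\int\Pi(w,w')f(w',m_\tau)\,d\nu(w'),\qquad \Pi^\perp f=f-\Pi f.$$

**A3 (Stable projection).** $\sup_w\int|\Pi(w,w')|\,d\nu(w')\le c$.

Normalized indicators of atoms satisfy A3. So do piecewise polynomials of fixed degree on a regular grid, for large enough $c$.

For $t<\tau$, let $W^t=(\bar M_t,M^\circ_{t+1},\dots,M^\circ_{\tau-1})$ complete the first $t$ observed mediators with independent draws $M^\circ_s\sim\mu_s$. Note that $W^{\tau-1}=W$. Writing $E_\circ$ for the average over such draws, define
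$$F_Z(w,m_\tau)=E_\circ\sum_{t<\tau}\Pi(w,W^t)B_{Z,t}(X,W^t,m_\tau),$$
and define $F_M$ in the same way from $B_{M,t}$. For two units $i\ne j$, let
$$h(X_i,X_j)=\hat D_{Z,i}[\hat\lambda]+\hat D_{M,j}[\hat\varphi]-\langle\hat\varphi,\hat\lambda\rangle+\langle F_{Z,i},F_{M,j}\rangle+N_{Z,i}[F_{M,j}]+N_{M,j}[F_{Z,i}].\tag{9}$$
The first three terms give the one-step estimator, and the last three correct its bias. No term pairs $N_Z$ with $N_M$. Such a term would require smoothing over the last mediator, and the bias it would remove is already bounded by the last term of (7). With one time point and a constant treatment, averaging (9) amounts to averaging the pseudo-outcomes of Kennedy et al. (2017).

The integrals in (9) need not be computed. Complete the histories of units $i$ and $j$ with independent draws, and take one further draw $M^\circ\sim\mu_\tau$. Because $\int\Pi(w,w')\Pi(w,w'')\,d\nu(w)=\Pi(w',w'')$, the last three terms of (9) equal the $E_\circ$-average of
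$$\begin{aligned}&\sum_{s,t<\tau}\Pi(W_i^s,W_j^t)\,B_{Z,s}(X_i,W_i^s,M^\circ)\,B_{M,t}(X_j,W_j^t,M^\circ)\\&+N_{Z,i}[1]\sum_{t<\tau}\Pi(W_i,W_j^t)\,B_{M,t}(X_j,W_j^t,M_{\tau,i})\\&+\hat K_{\tau,j}\sum_{s<\tau}\Pi(W_i^s,W_j)\big\{B_{Z,s}(X_i,W_i^s,M_{\tau,j})-\hat g_\tau(M^\circ\mid H_{M,\tau,j})B_{Z,s}(X_i,W_i^s,M^\circ)\big\}.\end{aligned}\tag{10}$$
The first three terms are also $E_\circ$-averages, since $I_tq=E_\circ\,q(X,W^t,M^\circ)$ for $t<\tau$ and $\langle\hat\varphi,\hat\lambda\rangle=I_0(\hat\varphi\hat\lambda)$. Let $h_{ij}$ be the resulting expression for (9) with $E_\circ$ dropped, using one fresh set of draws for each ordered pair. Our estimators are
$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}h_{ij},\qquad \hat\sigma^2=\frac1n\sum_i\Big\{\frac1{n-1}\sum_{j\ne i}(h_{ij}+h_{ji})-2\hat\theta\Big\}^2.$$

They require $O(n^2\tau^2)$ evaluations of $\Pi$ and of the fitted functions. Fitting need not enumerate trajectories either. After a draw from $\mu$ is appended to each unit, recursions (1)–(3) can be fitted by at most $4\tau$ regressions on $n$ rows each.

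Define the approximation errors
$$\rho_\varphi=\|\Pi^\perp(\varphi-\hat\varphi)\|,\qquad\rho_\lambda=\|\Pi^\perp(\lambda-\hat\lambda)\|.$$

**Theorem 2 (Finite-sample expansion).** Under A1–A3,
$$\big\{E(\hat\theta-\theta-\mathbb P_nS)^2\big\}^{1/2}\le C\Big\{r+\rho_\varphi\rho_\lambda+\frac{\sqrt{1+k}}n+\frac{\delta+\rho_\varphi+\rho_\lambda}{\sqrt n}\Big\}.$$

To use data-adaptive fits, split the sample into a fixed number of folds of nearly equal size. Compute $\hat\theta$ and $\hat\sigma^2$ within each fold, with $(\hat\eta,\hat\varphi,\hat\lambda)$ trained entirely on the other folds. Then average the results with weights proportional to fold size.

**Theorem 3 (Weak convergence).** Let $\tau$ and $c$ be fixed, and allow $P$ and $\mu$ to depend on $n$. Assume A1–A3 and that, in every fold,

1. $r=o_P(n^{-1/2})$;
2. $k=o(n)$ and $\rho_\varphi\rho_\lambda=o_P(n^{-1/2})$;
3. $\delta+\rho_\varphi+\rho_\lambda=o_P(1)$.

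Then the cross-fitted estimators satisfy
$$\hat\theta-\theta=\mathbb P_nS+o_P(n^{-1/2})\tag{11}$$
and $\hat\sigma^2-\sigma^2=o_P(1)$. If $\liminf\sigma^2>0$, then $\sqrt n(\hat\theta-\theta)/\hat\sigma\rightsquigarrow N(0,1)$.

Expansions for the direct and indirect effects follow by subtraction.

To compare with DWR, let the mediators range over fixed finite sets, with each $\mu_t$ uniform. DWR measure the error of each regression against $\check Q$, the conditional mean of its doubly robust pseudo-outcome (see §S5). In our notation, their three rate conditions give $\check r=o_P(n^{-1/2})$, where
$$\begin{aligned}\check r=\sum_t\int\Big\{&\|\hat G'_t-G'_t\|_P\|\hat Q_{Z,t}-\check Q_{Z,t}\|_P+\|\hat g_t-g_t\|_P\|\hat Q_{L,t}-\check Q_{L,t}\|_P\\&+\|\hat G^\star_t-G^\star_t\|_P\|\hat Q_{M,t}-\check Q_{M,t}\|_P\Big\}\,d\mu.\end{aligned}$$
They state the second condition for inverse probability weights, whose errors have the same order as those of $\hat g_t$.

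**Proposition 1 (Categorical mediators).** In this setting, under A1 and A2, $r\le C\check r$.

Taking $\Pi$ to be the identity makes $k$ fixed and $\rho_\varphi=\rho_\lambda=0$. Theorem 3 therefore yields the conclusion of DWR under their rate conditions, given boundedness and the consistency condition $\delta=o_P(1)$. Their statement omits consistency, but efficiency requires it: a correct mechanism makes every product zero however poor the regressions are.

## 5 Sharpness of the conditions

We now show that condition 2 of Theorem 3 reflects a limit on all estimators. Let $\tau\ge2$ and $c\ge2$. Suppose that $Z_\tau$ can take at least two values, and that some set has $\mu_\tau$-measure in $[1/c,1-1/c]$. We consider two families of models, each with an associated rate $\kappa_n$.

**Pilot models.** Here $\nu$ is arbitrary. For radii $\epsilon_\varphi\in[n^{-1/2},\infty]$ and $\epsilon_\lambda\in(0,\infty]$, the model contains the laws satisfying A1, $\|\varphi\|\le\epsilon_\varphi$ and $\|\lambda-1\|\le\epsilon_\lambda$. That is, the pilots $\hat\varphi=0$ and $\hat\lambda=1$ have known accuracy. Infinite radii give the *unrestricted model*. Set
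$$\kappa_n=\inf_{U\text{ finite}}\Big[\frac{\sqrt{|U|}}n+\big\{\epsilon_\varphi\wedge\sqrt{\nu(U^c)}\big\}\big\{\epsilon_\lambda\wedge\sqrt{\nu(U^c)}\big\}\Big].\tag{12}$$

**Hölder models.** Here $\nu$ is uniform on $[0,1]^d$. The model contains the laws satisfying A1 for which, at every $m_\tau$, the functions $\varphi(\cdot,m_\tau)$ and $\lambda(\cdot,m_\tau)$ have Hölder norms at most $c$, with exponents $\alpha>0$ and $\beta>0$ respectively. Set
$$\kappa_n=n^{-2s/(2s+d)},\qquad s=\alpha+\beta.$$
In these models, constants may also depend on $(\alpha,\beta,d)$.

Say that a sequence of models *admits efficient estimation* if the following holds. For every non-random sequence $\hat\eta$ obeying A2, some estimator satisfies (11) along every sequence of laws in the models for which $\delta\to0$ and $\sqrt n\,r\to0$. In words, consistency and the product conditions are enough.

**Theorem 4 (Minimax rate and exact condition for efficiency).**

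(a) In each of these models,
$$\sup_{\mathsf g}\ \inf_{T_n}\ \sup_{P\text{ with mechanism }\mathsf g}E_P|T_n-\theta(P)|\ \asymp\ n^{-1/2}+\kappa_n,$$
where the estimator $T_n$ may use the mechanism $\mathsf g$. The constants do not depend on $\mu$ or the radii, and the estimator of §4 attains the rate.

(b) Consider a Hölder model, or a sequence of pilot models whose radii are both infinite or both tend to zero. It admits efficient estimation if and only if $\sqrt n\,\kappa_n\to0$. When it does, the estimator of §4 is efficient.

If $\bar a'\ne\bar a^\star$ and $\sqrt n\,\kappa_n\to\infty$, the lower bound in (a) also holds for the direct effect and for the indirect effect. The difficulty therefore does not cancel in the contrasts.

## 6 Illustrative examples

The table specializes Theorem 4, with the calculations given in §S7. In the second row, $p_1\ge p_2\ge\cdots$ are the masses of the atoms of $\nu$.

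| Reference law of $W$ | Further information | $\kappa_n$ | Efficient estimation if and only if |
|---|---|---|---|
| Uniform on $J$ points | None | $1\wedge(\sqrt J/n)$ | $J=o(n)$ |
| Any fixed $\nu$ | None | (12) | $\nu$ is discrete and $p_j=o(j^{-3/2})$ |
| Atomless | Pilots with vanishing errors | $\epsilon_\varphi\epsilon_\lambda$ | $\epsilon_\varphi\epsilon_\lambda=o(n^{-1/2})$ |
| Uniform on $[0,1]^d$ | Hölder smoothness | $n^{-2s/(2s+d)}$ | $\alpha+\beta>d/2$ |

In every row the last mediator may be continuous and of any dimension. For atomless $\nu$ in the unrestricted model, $\kappa_n=1$, so no estimator is uniformly consistent. When $\tau=1$, by contrast, $W$ is trivial and condition 2 of Theorem 3 holds with $k=1$ for any mediator.

The first row cannot be reached by a finer analysis of the estimator of DWR. Let the treatment be constant at $\bar a'=\bar a^\star$, and let $W$ be uniform on $J$ points. Let $Z_\tau$ and $M_\tau$ be fair signs, independent of $W$, with $E[Z_\tau M_\tau]=1/2$. Take $Y=Z_\tau M_\tau$ and no other covariates, so that $\theta=0$. At the true nuisance values, their two pseudo-outcomes are $J\,1\{W=w\}Z_\tau m_\tau$ and $1\{\bar M=\bar m\}$. Their estimator is then
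$$\frac J{n^2}\sum_{i,j}1\{W_i=W_j\}Z_{\tau,i}M_{\tau,j}.$$
The diagonal terms sum to $\{1/2+o_P(1)\}J/n$. The remaining sum has mean zero and variance $O(J/n^2)$. Thus their estimator loses $\sqrt n$-consistency once $J/\sqrt n\to\infty$, whereas ours satisfies (11) for all $J=o(n)$.

## 7 Discussion

Categorical mediators are not necessary for efficient estimation of longitudinal interventional effects. The cost of a general mediator is one additional term, which depends on the mediators before the last one and which we have determined up to constants.

Several limitations remain. Assumption A1 is a strong form of positivity relative to a known reference measure. The computation is polynomial in $\tau$, but the statistical constants may grow exponentially. For non-categorical mediators, (7) measures errors against the true regressions, and we have not constructed an analogue of the regressions on doubly robust pseudo-outcomes that DWR use to limit the propagation of errors over time. Finally, our lower bounds concern the added condition only. We do not claim that the product conditions are necessary in every model.

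## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–973.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Díaz, I., Williams, N. and Rudolph, K. E. (2022). Efficient and flexible causal mediation with time-varying mediators, treatments, and confounders. arXiv:2203.15085. A later version appeared in *J. Causal Inference* (2023).

Gilbert, B., Hoffman, K. L., Williams, N., Rudolph, K. E., Schenck, E. J. and Díaz, I. (2025). Identification and estimation of mediational effects of longitudinal modified treatment policies. *Biostatistics* 26, kxaf031.

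Gui, Y., Ren, Z., Small, D. and Ertefaie, A. (2026). Doubly robust mediation analysis of recurrent events with time-varying mediators and a terminal event. arXiv:2612.12364.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79, 1229–1245.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

Liu, R., Williams, N. T., Rudolph, K. E. and Díaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Ou, X., He, X. and Nabi, R. (2026). Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349.

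Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46, 429–455.

VanderWeele, T. J. and Tchetgen Tchetgen, E. J. (2017). Mediation analysis with time varying exposures and mediators. *J. R. Stat. Soc. B* 79, 917–938.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25, 300–306.

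Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zheng, W. and van der Laan, M. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. *J. Causal Inference* 5(2).

# Supplementary material

## S1 Auxiliary results

**Lemma S1 (Moment bounds).** Assume A1 and A2, and let $f$ be bounded. If $T$ is any of $\hat D_Z,\hat D_M,N_Z,N_M$, then
$$E|T[f]|\le C\|f\|_1,\qquad\|T[f]\|\le C\|f\|.$$
Moreover, $\|\hat D_Z[f]-D_Z[f]\|+\|\hat D_M[f]-D_M[f]\|\le C\delta\|f\|_\infty$.

*Proof.* For any function $q$ of $(H_{M,t},\bar m)$,
$$E[I_tq\mid H_{M,t}]=I_{t-1}(g_tq).\tag{S1}$$
Iterating gives $EI_t|f|^p\le c^t\|f\|_p^p$. In particular, each $W^t$ has a $\nu$-density at most $c^\tau$. Since $|T[f]|\le C\sum_tI_t|f|$, the first two bounds follow from Jensen's inequality.

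For the last bound, replace one component of $\eta$ at a time in (5) and (6). All factors are bounded, and $|1/\hat g_t-1/g_t|\le c^2|\hat g_t-g_t|$. The error $e$ of a time-$t$ component is a function of $(H_{M,t},\underline m_t)$, and it contributes at most $C\|f\|_\infty(I_{t-1}|e|+I_t|e|)$. Finally, $EI_{t-1}e^2=\|e\|^2$, and $EI_te^2\le c\|e\|^2$ by (S1). ∎

The next lemma is a mixture bound of the type used by Robins et al. (2009). We prove the version we need. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over product measures, and the total variation distance is at most $\mathsf H$.

**Lemma S2 (Mixtures).** Let $W\sim\nu$ under $P_0$, and let $\mathcal C_j$ be countably many disjoint cells with $p_j=\nu(\mathcal C_j)$. Let $\xi_j(X)$ and $\zeta_j(X)$ vanish unless $W\in\mathcal C_j$, with $|\xi_j|\le x_j$ and $|\zeta_j|\le y_j$. Suppose $\xi_j$, $\zeta_j$ and $\xi_j\zeta_j$ have mean zero given $W$ under $P_0$. For signs $\omega_j$, let
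$$dP^\pm_\omega=\Big\{1+\sum_j\omega_j(\xi_j\pm\zeta_j)\Big\}dP_0,$$
and let $\bar P^\pm$ be the average of $(P^\pm_\omega)^{\otimes n}$ over independent fair signs. If
$$x_j+y_j\le\tfrac12,\qquad np_j(x_j+y_j)^2\le1\quad\text{for all }j,\qquad n^2\sum_j(p_jx_jy_j)^2\le\tfrac1{60},\tag{S2}$$
then the total variation distance between $\bar P^+$ and $\bar P^-$ is at most $1/2$.

*Proof.* The law of $W$ is $\nu$ under every $P^\pm_\omega$. Given $W_1,\dots,W_n$, both mixtures therefore factor over the cells. Fix a cell containing $N$ observations, drop the index $j$, and put $z=(x+y)^2\le1/4$. The conditional likelihood ratios of this cell with respect to $P_0$ are
$$\Lambda_\pm=\tfrac12\prod_{i\le N}\{1+(\xi\pm\zeta)(X_i)\}+\tfrac12\prod_{i\le N}\{1-(\xi\pm\zeta)(X_i)\}.$$
By the arithmetic-geometric mean inequality, $\Lambda_\pm\ge(1-z)^{N/2}\ge(1+z)^{-N}$. Expanding the products gives
$$\Lambda_+-\Lambda_-=2\sum_{\mathcal I,\mathcal J}\ \prod_{i\in\mathcal I}\xi(X_i)\prod_{i\in\mathcal J}\zeta(X_i),$$
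where the sum is over disjoint index sets that both have odd size. The summands are conditionally orthogonal under $P_0$. Marking one element of each set shows that the conditional second moment of $\Lambda_+-\Lambda_-$ is at most $4N(N-1)x^2y^2(1+z)^{N-2}$. Dividing by $(\sqrt{\Lambda_+}+\sqrt{\Lambda_-})^2\ge4(1+z)^{-N}$, we find that the cell contributes at most
$$N(N-1)x^2y^2(1+z)^{2N-2}$$
to the conditional $\mathsf H^2$.

Now $N$ is binomial$(n,p)$, so $E[N(N-1)a^{N-2}]\le n^2p^2e^{np(a-1)}$ for $a\ge1$. Take $a=(1+z)^2\le1+9z/4$. The expected contribution is at most $(25/16)e^{9/4}(npxy)^2\le15(npxy)^2$. Summing over cells gives $\mathsf H^2(\bar P^+,\bar P^-)\le1/4$. ∎

## S2 First-order approximation (Lemma 1)

*Proof.* First evaluate (5) and (6) at the true regressions and the estimated weights. The two residual terms in (5) have mean zero, by (2) and (1) respectively. Those in (6) have mean zero because (3) gives
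$$E[I_t(Q_{M,t+1}f)\mid A_t=a^\star_t,H_{A,t}]=I_{t-1}(Q_{M,t}f).$$
The two expectations are therefore $\langle\varphi,f\rangle$ and $\langle\lambda,f\rangle$.

Both expressions are linear in the regressions. Put $e_{Z,t}=\hat Q_{Z,t}-Q_{Z,t}$, and define $e_{L,t}$ and $e_{M,t}$ likewise, so that $e_{Z,\tau+1}=e_{M,\tau+1}=0$. Collecting the terms in each error and using (S1) gives
$$\begin{aligned}E\hat D_Z[f]-\langle\varphi,f\rangle&=\sum_tE\big[\hat\Omega_{t-1}(1-\hat G'_t)I_{t-1}(e_{Z,t}f)\big]+\sum_tE\big[\hat\Omega_{t-1}\hat G'_t\,I_{t-1}\{(1-g_t/\hat g_t)e_{L,t}f\}\big],\\ E\hat D_M[f]-\langle\lambda,f\rangle&=\sum_tE\big[\hat K_{t-1}(1-\hat G^\star_t)I_{t-1}(e_{M,t}f)\big].\end{aligned}$$
The factors multiplying $1-\hat G'_t$ are functions of $H_{A,t}$, and $E[G'_t\mid H_{A,t}]=1$. We may thus replace $1-\hat G'_t$ by $G'_t-\hat G'_t$, and similarly for $G^\star_t$. Each term is then at most $C\|f\|_\infty$ times a term of (7) in absolute value. ∎

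## S3 Efficient influence function (Theorem 1)

*Proof.* Lemma 1 with $\hat\eta=\eta$ gives $ES=0$. Let $dP_\epsilon=(1+\epsilon\mathsf s)\,dP$ for a bounded score $\mathsf s$ with mean zero. Every conditional law changes by a factor $1+O(\epsilon)$, uniformly. Hence A1 holds with $2c$ for small $\epsilon$, and $\eta$, $\varphi$ and $\lambda$ change by $O(\epsilon)$ in supremum norm.

Apply Lemma 1 with true law $P_\epsilon$ and estimate $\eta(P)$, so that $r=O(\epsilon^2)$. Then
$$\epsilon E[S\mathsf s]=E_{P_\epsilon}S=\langle\varphi_\epsilon,\lambda\rangle+\langle\varphi,\lambda_\epsilon\rangle-2\theta+O(\epsilon^2)=\theta(P_\epsilon)-\theta+O(\epsilon^2).$$
The last step uses $\langle\varphi_\epsilon-\varphi,\lambda_\epsilon-\lambda\rangle=O(\epsilon^2)$. Thus $S$ is a gradient. Bounded scores are dense among the square-integrable functions with mean zero, so $S$ is the canonical gradient. ∎

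## S4 Finite-sample expansion and weak convergence (Theorems 2 and 3)

*Proof of Theorem 2.*

**Step 1: means.** By Lemma S1, $f\mapsto E\hat D_Z[f]$ and $f\mapsto E\hat D_M[f]$ are bounded linear functionals on $L_1(\mu)$. They therefore equal $\langle\tilde\varphi,f\rangle$ and $\langle\tilde\lambda,f\rangle$ for functions $\tilde\varphi,\tilde\lambda$ bounded by $C$. Lemma 1, together with boundedness and $r\le C\delta^2$, gives
$$\|\tilde\varphi-\varphi\|_1+\|\tilde\lambda-\lambda\|_1\le Cr,\qquad\|\tilde\varphi-\varphi\|+\|\tilde\lambda-\lambda\|\le C\delta.\tag{S3}$$

Let $p_W\le c^\tau$ be the $\nu$-density of $W$. By (1) and (S1), $EN_Z[f]=\langle\tilde N_Z,f\rangle$ and $EN_M[f]=\langle\tilde N_M,f\rangle$, where
$$\begin{aligned}\tilde N_Z(w,m_\tau)&=p_W(w)\,E\big[\hat\Omega_{\tau-1}\hat G'_\tau(g_\tau/\hat g_\tau)(Q_{L,\tau}-\hat Q_{L,\tau})\mid W=w\big],\\\tilde N_M(w,m_\tau)&=p_W(w)\,E\big[\hat K_\tau(g_\tau-\hat g_\tau)\mid W=w\big].\end{aligned}$$
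At each $m_\tau$, their $L_2(\nu)$ norms are at most $C\|\hat Q_{L,\tau}-Q_{L,\tau}\|_P$ and $C\|\hat g_\tau-g_\tau\|_P$. Since $\Pi$ is a contraction of $L_2(\nu)$ at each $m_\tau$,
$$|\langle\tilde N_Z,\Pi\tilde N_M\rangle|\le Cr,\qquad\|\tilde N_Z\|+\|\tilde N_M\|\le C\delta.\tag{S4}$$

The definition of $F_Z$ and (8) give $\Pi F_Z=F_Z$ and
$$\langle F_Z,f\rangle=\sum_{t<\tau}I_t(B_{Z,t}\Pi f)=\hat D_Z[\Pi f]-N_Z[\Pi f]-\langle\hat\varphi,\Pi f\rangle.\tag{S5}$$
Hence $EF_Z=\Pi(\tilde\varphi-\hat\varphi-\tilde N_Z)$, and likewise $EF_M=\Pi(\tilde\lambda-\hat\lambda-\tilde N_M)$. These identities hold $\mu$-almost everywhere, which suffices by Lemma S1.

**Step 2: conditional means of the kernel.** Let $h_1(X_i)=E[h_{ij}\mid X_i]$ and $h_2(X_j)=E[h_{ij}\mid X_j]$. Averaging (9) over $X_j$ gives
$$h_1=\hat D_Z[\hat\lambda]+\langle\hat\varphi,\tilde\lambda-\hat\lambda\rangle+\langle F_Z,EF_M+\tilde N_M\rangle+N_Z[EF_M].$$
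Because $\Pi F_Z=F_Z$, the third term equals $\langle F_Z,\tilde\lambda-\hat\lambda\rangle$. Substituting (S5) yields
$$h_1=\hat D_Z[\tilde\lambda-\Pi^\perp(\tilde\lambda-\hat\lambda)]-N_Z[\Pi\tilde N_M]+\langle\hat\varphi,\Pi^\perp(\tilde\lambda-\hat\lambda)\rangle.\tag{S6}$$
The same formula holds for $h_2$, with the roles of $(Z,\varphi)$ and $(M,\lambda)$ exchanged.

**Step 3: bias.** Taking the expectation of (S6) gives the exact identity
$$E\hat\theta=\langle\tilde\varphi,\tilde\lambda\rangle-\langle\tilde\varphi-\hat\varphi,\Pi^\perp(\tilde\lambda-\hat\lambda)\rangle-\langle\tilde N_Z,\Pi\tilde N_M\rangle.$$
The projection $\Pi^\perp$ is self-adjoint, and it is bounded in supremum norm by A3. By (S3), replacing $(\tilde\varphi,\tilde\lambda)$ with $(\varphi,\lambda)$ therefore changes the first two terms by at most $Cr$. With (S4) and the Cauchy–Schwarz inequality,
$$|E\hat\theta-\theta|\le Cr+\rho_\varphi\rho_\lambda.\tag{S7}$$

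**Step 4: linear term.** By (S3), the argument of $\hat D_Z$ in (S6) is within $C\delta+\rho_\lambda$ of $\lambda$ in $L_2(\mu)$. Lemma S1 and (S4) then show that, up to an additive constant, $h_1$ is within $C(\delta+\rho_\lambda)$ of $D_Z[\lambda]$ in $L_2(P)$. The same argument applies to $h_2$. Centering cannot increase an $L_2$ norm, so
$$\|h_1+h_2-2E\hat\theta-S\|\le C(\delta+\rho_\varphi+\rho_\lambda).\tag{S8}$$

**Step 5: degenerate term.** By (10), $|h_{ij}|\le C\{1+\sum_{s,t<\tau}|\Pi(W_i^s,W_j^t)|\}$. The variables $W_i^s$ and $W_j^t$ are independent, with $\nu$-densities at most $c^\tau$. Also, $\iint\Pi^2\,d\nu\,d\nu=k$. Thus
$$E[h_{ij}^2]\le C(1+k).\tag{S9}$$
Let $d_{ij}=h_{ij}-h_1(X_i)-h_2(X_j)+E\hat\theta$, so that
$$\hat\theta-E\hat\theta=\mathbb P_n(h_1+h_2-2E\hat\theta)+\frac1{n(n-1)}\sum_{i\ne j}d_{ij}.$$
Each $d_{ij}$ has mean zero given $X_i$ and given $X_j$, and $E[d_{ij}^2]\le E[h_{ij}^2]$. Since every pair uses fresh draws, terms belonging to different unordered pairs are uncorrelated. The last average therefore has second moment at most $C(1+k)/n^2$. Combining this with (S7) and (S8) proves the theorem. ∎

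*Proof of Theorem 3.* Apply Theorem 2 and Markov's inequality in each fold, conditionally on its training data. Averaging over the folds gives (11).

For the variance, work within one fold and let $n$ denote its size. Given $X_i$, the variables $h_{ij}+h_{ji}$ for $j\ne i$ are independent, with mean $(h_1+h_2)(X_i)$. By (S9), their average differs from this mean by at most $C(1+k)/n=o(1)$ in mean square. Step 5 also gives $\hat\theta-E\hat\theta=o_P(1)$. Together with (S8), these facts show that the terms in braces in $\hat\sigma^2$ differ from $S(X_i)$ by $o_P(1)$ in empirical $L_2$ norm. Since $|S|\le C$, we obtain $\hat\sigma^2=\mathbb P_nS^2+o_P(1)=\sigma^2+o_P(1)$. The last claim follows from the Lindeberg central limit theorem and Slutsky's lemma. ∎

## S5 Categorical mediators (Proposition 1)

*Proof.* Rescale the probability mass functions of DWR to densities with respect to the uniform measures. Write any one of (1)–(3) as $Q=\mathcal RQ^+$, where $Q^+$ is the previously defined function and $\mathcal R$ is the linear operator displayed there. By A1, $\|\mathcal Rq\|_1\le c\|q\|_1$.

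Taking iterated expectations of the pseudo-outcomes of DWR gives $\check Q_{L,\tau}=Q_{L,\tau}$ and $\check Q_{M,\tau}=Q_{M,\tau}$. At every other step it gives
$$\check Q=\mathcal R\big[\hat Q^++\hat\gamma(\check Q^+-\hat Q^+)\big].$$
Here $\hat\gamma$ equals $\hat G'_{t+1}$ in (1), $g_t/\hat g_t$ in (2), and $\hat G^\star_{t+1}$ in (3). Let $\gamma$ be the corresponding true value: $G'_{t+1}$, $1$ or $G^\star_{t+1}$. Then $\mathcal R(\gamma q)=\mathcal Rq$ whenever $q$ has the same arguments as $Q^+$. Hence
$$\check Q-Q=\mathcal R\big[(\hat\gamma-\gamma)(\check Q^+-\hat Q^+)+\check Q^+-Q^+\big].$$
Backward induction and the Cauchy–Schwarz inequality give $\|\check Q-Q\|_1\le C\check r$ at every step.

In each $L_1$ term of (7), write $\hat Q-Q=(\hat Q-\check Q)+(\check Q-Q)$. The first part contributes at most $\check r$, by the Cauchy–Schwarz inequality. The second contributes at most $C\check r$, because the other factor is bounded. The last term of (7) is itself a term of $\check r$. ∎

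## S6 Minimax rate and exact condition for efficiency (Theorem 4)

*Proof.*

**Upper bounds.** In a pilot model, take $\hat\varphi=0$ and $\hat\lambda=1$, and project on the indicators of the atoms in a finite set $U$. Then $k\le|U|$ and $\Pi^\perp f=f1_{U^c}$. Consequently
$$\rho_\varphi\le\epsilon_\varphi\wedge\sqrt{\nu(U^c)},\qquad\rho_\lambda\le C\big\{\epsilon_\lambda\wedge\sqrt{\nu(U^c)}\big\}.$$
Choose $U$ to attain (12) within a factor of two.

In a Hölder model, take $\hat\varphi=\hat\lambda=0$ and $R=\lceil n^{2/(2s+d)}\rceil$. Divide $[0,1]^d$ into $R^d$ equal cubes, and project on piecewise polynomials of degree at most $\lceil\alpha\vee\beta\rceil$. By rescaling, $|\Pi(w,w')|\le CR^d$. The kernel vanishes unless $w$ and $w'$ share a cube, so A3 holds with a larger constant. We have $k\le CR^d$, and Taylor's theorem gives $\rho_\varphi\le CR^{-\alpha}$ and $\rho_\lambda\le CR^{-\beta}$.

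In both cases $\sqrt k/n+\rho_\varphi\rho_\lambda\le C\kappa_n$. For (a), use the known mechanism and set the fitted regressions to zero. Then $r=0$, while $\delta$, $\rho_\varphi$, $\rho_\lambda$ and $S$ are bounded, so Theorem 2 gives the upper bound. For (b), suppose $\sqrt n\,\kappa_n\to0$. Then $\rho_\varphi+\rho_\lambda\to0$, because the radii vanish, or $\nu(U^c)\to0$, or $R\to\infty$. Theorem 2 gives (11).

**A family of laws.** Let $\chi(m_\tau)$ be the centered indicator of a set with $\mu_\tau$-measure in $[1/c,1-1/c]$. Then $|\chi|\le1$, $\int\chi\,d\mu_\tau=0$ and $\|\chi\|^2\ge1/(2c)$.

Under $P_0$, let $A_t$ be uniform on $\{a'_t,a^\star_t\}$, let $W\sim\nu$, and let $Z_\tau$ and $Y$ be fair signs, all independently. Given these variables, let $M_\tau$ have density $1+Z_\tau\chi/2$. The other covariates are constant. For functions $u,v$ of $w$ with $|u|+|v|\le1/2$, define
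$$\frac{dP_{u,v}}{dP_0}=1+Z_\tau u(W)1\{\bar A=\bar a^\star\}+Y\chi(M_\tau)v(W)1\{\bar A=\bar a'\}.\tag{S10}$$

Integrating out $Y$, then $M_\tau$, then $Z_\tau$ shows that $P_{u,v}$ has the same mechanism as $P_0$ and satisfies A1. Write $u^\star=u(W)1\{\bar A=\bar a^\star\}$. The conditional probability of $Z_\tau=z$ given its past is $(1+zu^\star)/2$, and
$$Q_{L,\tau}=\frac{\chi(m_\tau)v(W)1\{\bar A=\bar a'\}}{1+Z_\tau u^\star}.$$
Averaging over $Z_\tau$ in (2) cancels the denominator. The recursions then give
$$\varphi=v\chi,\qquad\lambda=1+u\chi/2,\qquad\theta=\tfrac12\|\chi\|^2\int uv\,d\nu.\tag{S11}$$
If $\bar a'\ne\bar a^\star$, the same calculation gives $\theta(\bar a',\bar a')=\theta(\bar a^\star,\bar a^\star)=0$. The direct and indirect effects are then $\theta$ and $-\theta$, which justifies the remark after Theorem 4.

We will choose functions $u_j,v_j$ supported on disjoint cells, with bounds $|u_j|\le x_j$ and $|v_j|\le y_j$ that satisfy (S2). Put $u=\sum_j\omega_ju_j$, $v=\pm\sum_j\omega_jv_j$ and $\Gamma=\sum_j\int u_jv_j\,d\nu$. The perturbations in (S10) meet the moment conditions of Lemma S2, because $Z_\tau$ and $Y$ are independent fair signs under $P_0$. On the two mixtures, $\theta=\pm\|\chi\|^2\Gamma/2$. By Lemma S2 and Le Cam's two-point argument, every estimator has maximal risk at least
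$$\|\chi\|^2\Gamma/4\ge\Gamma/(8c).\tag{S12}$$

**The parametric term.** Consider the two laws with $P_0$-densities $1\pm Y1\{\bar A=\bar a'\}/(4\sqrt n)$. They share the mechanism of $P_0$, and have $\lambda=1$ and $\varphi=\theta=\pm1/(4\sqrt n)$. They therefore belong to every model considered. Their $n$-fold products satisfy $\mathsf H^2\le1/8$, which gives a lower bound of order $n^{-1/2}$.

**Hölder models.** If $s>d/2$, the parametric term dominates. Suppose $s\le d/2$, so that $R^d\ge n$. Use the $R^d$ cubes as cells, indexed by $j\in\{0,\dots,R-1\}^d$. Fix a non-zero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$. Set
$$u_j(w)=\gamma R^{-\beta}\psi(Rw-j),\qquad v_j(w)=\gamma R^{-\alpha}\psi(Rw-j).$$
For a small enough constant $\gamma\le1/4$, the functions in (S11) lie in the Hölder balls. Condition (S2) holds because $np_j\le1$ and $n^2\sum_j(p_jx_jy_j)^2=\gamma^4n^2R^{-d-2s}\le\gamma^4$. Finally, $\Gamma=\gamma^2R^{-s}\int\psi^2\asymp\kappa_n$, so (S12) proves (a).

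**Pilot models.** For $\ell>0$, let $q(\ell)$ be the mass of the atomless part of $\nu$ plus the sum of $\nu(\{w\})\wedge\ell$ over the atoms $w$. This function is continuous, with values in $(0,1]$. Define
$$\Delta(\ell)=(\epsilon_\varphi\wedge\sqrt q)(\epsilon_\lambda\wedge\sqrt q).$$
The set $U$ of atoms heavier than $\ell$ has $|U|\le q/\ell$ and $\nu(U^c)\le q$. Thus $\kappa_n\le\sqrt{q/\ell}/n+\Delta$. Taking $U=\emptyset$ in (12) also gives $\Delta\ge q\kappa_n$. We choose $\ell$ according to two cases.

- If $\Delta\le\sqrt{q/\ell}/n$ at $\ell=1/n$, use that value. Then $\kappa_n\le2\sqrt{q/n}\le2n^{-1/2}$, and so $\Delta\ge q\kappa_n\ge n\kappa_n^3/4$.
- Otherwise, note that $\Delta\le q<\sqrt{q/\ell}/n$ whenever $\ell<n^{-2}$. By continuity, some $\ell<1/n$ satisfies $\Delta=\sqrt{q/\ell}/n$. Use that value, for which $\Delta\ge\kappa_n/2$.

In both cases $\ell\le1/n$ and $n^2\Delta^2\ell\le q$.

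Take as cells the atoms of $\nu$, together with a finite partition of its atomless part into sets of positive mass at most $\ell$. With $q_j=p_j\wedge\ell$, we have $\sum_jq_j=q$. On cell $j$, let $u_j$ and $v_j$ equal the constants
$$x_j=\frac{\epsilon_\lambda\wedge\sqrt q}4\sqrt{\frac{q_j}{qp_j}},\qquad y_j=\frac{\epsilon_\varphi\wedge\sqrt q}4\sqrt{\frac{q_j}{qp_j}}.$$
Then $\|u\|\le\epsilon_\lambda$ and $\|v\|\le\epsilon_\varphi$, so the laws lie in the model. Also $x_j+y_j\le1/2$ and $np_j(x_j+y_j)^2\le nq_j\le1$. Since $p_jx_jy_j=\Delta q_j/(16q)$,
$$n^2\sum_j(p_jx_jy_j)^2\le\frac{n^2\Delta^2\ell}{256\,q}\le\frac1{256},\qquad\Gamma=\frac\Delta{16}.$$
Thus (S2) holds. Part (a) follows from the parametric term in the first case and from (S12) in the second.

**Necessity in (b).** Suppose $\sqrt n\,\kappa_n$ stays bounded away from zero along a subsequence. In every construction above, so does $\sqrt n\,\Gamma$.

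We may also arrange that $\|u\|+\|v\|\to0$. This is automatic in Hölder models and when the radii vanish. With infinite radii, $\|u\|^2=\|v\|^2=\Gamma$. In that case we shrink all $u_j$ and $v_j$ by a common factor so that $\Gamma$ becomes $\Gamma\wedge n^{-1/2}$, which preserves (S2).

Take $\hat\eta=\eta(P_0)$. It has the true mechanism, $\hat Q_{L,t}=\hat Q_{Z,t}=0$ and $\hat Q_{M,t}=1$. Under every $P=P_{u,v}$ in the two mixtures, $r=0$. Moreover, $|Q_{L,t}|$, $|Q_{Z,t}|$ and $|Q_{M,t}-1|$ are at most $2(|u|+|v|)$ evaluated at $(\bar M_{t-1},m_t,\dots,m_{\tau-1})$. Hence $\delta\le C(\|u\|+\|v\|)\to0$.

Let $S_0=\hat D_Z[1]=\Omega_\tau Y$, which does not depend on $(u,v)$. Lemma 1 gives $E_PS_0=\langle\varphi,1\rangle=0$. By Lemma S1 and (S11), the efficient influence function $S_P$ at $P$ satisfies $\|S_P-S_0\|\le C(\|u\|+\|v\|)\to0$. Therefore $\mathbb P_n(S_P-S_0)=o_P(n^{-1/2})$, uniformly over these laws.

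Suppose an estimator $T_n$ satisfied (11) along every sequence of these laws, with $P_0$ used off the subsequence. It would then satisfy (11) uniformly over them, and so
$$T_n-\mathbb P_nS_0=\theta(P)+o_P(n^{-1/2})=\pm\|\chi\|^2\Gamma/2+o_P(n^{-1/2}).$$
The sign of the left-hand side would distinguish $\bar P^+$ from $\bar P^-$ with error probabilities tending to zero. This contradicts Lemma S2. ∎

## S7 Calculations for §6

For $\nu$ uniform on $J$ points and infinite radii, (12) minimizes $\sqrt k/n+1-k/J$ over $0\le k\le J$. This function is concave, so the minimum is at an endpoint and equals $1\wedge(\sqrt J/n)$.

For atomless $\nu$, the choice $U=\emptyset$ is optimal, and $\kappa_n=(\epsilon_\varphi\wedge1)(\epsilon_\lambda\wedge1)$.

For fixed $\nu$ and infinite radii, put $t_k=1-\sum_{j\le k}p_j$, so that $\kappa_n=\inf_k(\sqrt k/n+t_k)$. If $\sqrt n\,\kappa_n\to0$, then some $k_n=o(n)$ has $\sqrt n\,t_{k_n}\to0$, and monotonicity gives $\sqrt n\,t_n\to0$. Conversely, suppose $\sqrt k\,t_k\to0$. Choosing $k=\lceil an\rceil$ gives $\limsup\sqrt n\,\kappa_n\le\sqrt a$ for every $a>0$.

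Finally, $\sqrt k\,t_k\to0$ holds exactly when $\nu$ is discrete and $p_j=o(j^{-3/2})$. One direction follows from $t_k\to0$ and $kp_{2k}\le t_k$, and the other from summing the tail.
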